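# Random Prices and Asymptotically Optimal Control of Robust Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ restless arms, of which $m$ are pulled in each period, against an adversary that selects the transition probabilities from rectangular ambiguity sets. We first show that the usual Lagrangian bound can exceed the optimal reward by a constant per arm, however many arms there are. We then show that the decomposition by arms becomes asymptotically exact when the multipliers are random and the adversary learns them one step before the controller. This yields an asymptotically optimal index policy, with no indexability or mixing assumption, even when all arms are distinct and their state spaces are arbitrarily large. For every discount factor $\delta$, the worst-case duality gap per arm is exactly $\exp\big(-(1+o(1))\sqrt{\ln(1/\delta)\ln N}\big)$. The policy runs in polynomial time for any fixed accuracy. Under the Exponential Time Hypothesis, our dependence on the accuracy is essentially the best possible for approximating the optimal reward.

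**Keywords:** multiarmed bandit; restless bandit; index policies; robust Markov decision processes; Lagrangian relaxation; asymptotic optimality.

## 1. Introduction

Large bandit problems are usually solved by charging a price for each pull and optimizing the arms separately. When the transition probabilities are known, this relaxation becomes exact as the number of arms and the number of pulls grow together. When they are ambiguous, the controller plays against an adversary, called *nature*, whose choice for one arm may depend on all the others. It is then unclear whether the problem decomposes at all.

Caro and Das Gupta [4] identified this dependence in the robust multi-armed bandit problem and showed that it makes the robust Gittins index policy suboptimal. They proposed a Lagrangian relaxation in which each arm faces its own copy of nature, and they found numerically that the resulting index policy performs well. They left the versions with several pulls, restless arms and linking constraints for future work.

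In this paper we develop the duality theory for those versions. Our main contributions are: 1) we show that neither deterministic prices nor a fixed choice of transition probabilities gives an asymptotically tight bound; 2) we introduce a relaxation with *random* prices, prove that it is asymptotically tight uniformly over all instances, and derive an asymptotically optimal index policy (Theorem 1); 3) we determine the worst-case duality gap, including the constant in its exponent (Theorem 2); 4) we give a polynomial-time approximation scheme for the many-arm problem and a matching conditional lower bound (Theorem 3); and 5) we extend the positive results to long-run average rewards and to general linking constraints.

Without ambiguity, the relaxation is due to Whittle [18], and Adelman and Mersereau [1] study it for general weakly coupled problems. Asymptotic optimality goes back to Weber and Weiss [17]. For distinct arms, gaps of order $N^{-1/2}$ per arm are proved by Brown and Smith [2] for finite horizons and by Zhang et al. [19] for average rewards. Brown and Zhang [3] let the multipliers depend on a shared exogenous signal. Our model has no such signal, and the randomness of the prices is itself a dual variable.

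With ambiguity, Kim and Lim [13] and Cohen and Treetanthiploet [5] study index rules for a single pull. Dimitrov et al. [6] use a robust Lagrangian decomposition as an approximate method, and Killian et al. [12] treat minimax regret for restless arms by reinforcement learning. Limits for exchangeable agents on a fixed state space are known in zero-sum team games (Guan et al. [8]) and under ambiguous common noise (Laurière et al. [14]). Those limits are dynamic programs over distributions, and their error bounds depend on the state space. To our knowledge, neither an asymptotically exact decomposition nor a guarantee uniform over distinct robust arms was previously available. Our proofs borrow two ideas from other areas: sparse sampling of trees (Kearns et al. [11]) and the random evaluation of polynomials used in interactive proofs (Lund et al. [15]).

## 2. Model Formulation

There are $N$ arms with states in a finite set $X$. Distinct arms are covered by taking $X$ to be the disjoint union of their state spaces, so $|X|$ may be much larger than $N$. In each period the controller observes $s\in X^N$ and selects $a\in\{0,1\}^N$ with $\sum_n a_n=m$. Arm $n$ earns $R(s_n,a_n)\in[0,1]$. Nature observes $s$ and $a$ and selects $p_n\in\mathcal U(s_n,a_n)$ for each arm, where $\mathcal U(x,a)$ is a nonempty compact subset of the simplex $\Delta(X)$. The arms then move independently according to the $p_n$.

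Rewards are discounted by $\delta\in(0,1)$, and nature's current choice does not restrict its later ones. By Iyengar [10] and Nilim and El Ghaoui [16], the optimal worst-case reward *per arm* is the unique solution of

$$V(s)=\max_{a}\Big\{\frac1N\sum_n R(s_n,a_n)+\delta\min_{p}\mathbb E_p\,V(s')\Big\}.\tag{1}$$

The worst-case reward $V^\pi\le V$ of a randomized stationary policy $\pi$ solves (1) with the maximum replaced by an expectation over $a$. Both Bellman operators are monotone $\delta$-contractions.

We write

$$\alpha=\frac mN,\qquad B=\frac1{1-\delta},\qquad \gamma=\ln\frac1\delta,\qquad Pf(x,a)=\min_{p\in\mathcal U(x,a)}\langle p,f\rangle .$$

The empirical distribution of $s$ is $\mu_s$, and $\operatorname{sp}f=\max f-\min f$. Let $\kappa\in[0,1]$ satisfy $\operatorname{sp}Pf\le\kappa\operatorname{sp}f$ for all $f$, and put $H=1/(1-\delta\kappa)\le B$. One may always take $\kappa=1$. If all admissible distributions give probability at least $\eta$ to one common state, one may take $\kappa=1-\eta$. Unless stated otherwise, asymptotic notation depends on $\delta$ only.

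We close this section with two remarks. First, the expectation in (1) is linear in each $p_n$, so we may and do assume that the ambiguity sets are convex. Second, the model of [4] is the case in which $m=1$ and rested arms neither move nor earn. Our errors are measured per arm, so they are informative when $m$ grows in proportion to $N$.

## 3. Lagrangian Relaxation with Random Prices

A *price tree* is a finite tree $\omega$ that is either a leaf or consists of a price $\lambda\in[-B,B]$ and finitely many price trees $\omega_j$ with probabilities $\rho_j$. Its single-arm value is $f^\omega\equiv B$ for a leaf, and otherwise

$$f^\omega(x)=\max_{a\in\{0,1\}}\Big\{\lambda(\alpha-a)+\sum_j\rho_jQ^{\omega_j}(x,a)\Big\},\qquad\text{where }Q^\omega=R+\delta Pf^\omega .\tag{2}$$

The order of operations in (2) is essential. The controller acts before the branch $j$ is drawn, whereas nature selects the transition after seeing it. A tree without branching is a deterministic price sequence, and the relaxation in [4] is the limit of such trees with a constant price.

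For $\mu\in\Delta(X)$ and $y\in\Delta(X\times\{0,1\})$ define

$$L(\mu)=\inf_\omega\langle\mu,f^\omega\rangle,\qquad W(y)=\inf_\omega\langle y,Q^\omega\rangle .$$

Thus $L(\mu_s)=\inf_\omega N^{-1}\sum_n f^\omega(s_n)$ decomposes by arm for each tree.

Induction on the tree gives

$$0\le f^\omega,\,Q^\omega\le (1+B)B\le 2B^2,\qquad \operatorname{sp}f^\omega,\ \operatorname{sp}Q^\omega\le H.\tag{3}$$

Here we use $\max_a\lambda(\alpha-a)\ge0$, $1+\delta B=B$ and $1+\delta\kappa H=H$. In particular, $L$ and $W$ are $(H/2)$-Lipschitz in the $\ell_1$ norm.

Let $Y(\mu)$ be the set of $y$ with state marginal $\mu$ and $\sum_xy(x,1)=\alpha$. Let $\mathcal U(y)$ be the set of distributions $\sum_{x,a}y(x,a)p_{x,a}$ with $p_{x,a}\in\mathcal U(x,a)$.

**Proposition 1.** *For all $y$, $\mu$ and $s$,*

$$W(y)=\langle y,R\rangle+\delta\min_{\nu\in\mathcal U(y)}L(\nu),\qquad L(\mu)=\max_{y\in Y(\mu)}W(y),\tag{4}$$

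*and $V(s)\le L(\mu_s)$.*

*Proof.* We have $\langle y,Pf\rangle=\min_{\nu\in\mathcal U(y)}\langle\nu,f\rangle$. Exchanging this minimum with the infimum over trees gives the first identity.

Let $\mathcal C$ be the convex hull of the functions $Q^\omega$. For $Q\in\mathcal C$, linear programming duality gives

$$\max_{y\in Y(\mu)}\langle y,Q\rangle=\min_{|\lambda|\le B}\sum_x\mu(x)\max_a\{\lambda(\alpha-a)+Q(x,a)\}.$$

The restriction on $\lambda$ is harmless because a quantile of $Q(\cdot,1)-Q(\cdot,0)$ is optimal. Since $Y(\mu)$ is compact and convex, the minimax theorem yields

$$\max_{y\in Y(\mu)}W(y)=\inf_{Q\in\mathcal C}\max_{y\in Y(\mu)}\langle y,Q\rangle=\inf_{\omega\text{ not a leaf}}\langle\mu,f^\omega\rangle .$$

The tree with price zero and a single leaf as its child has $f^\omega\le B$. Hence excluding the leaf changes nothing, and the second identity follows.

Finally, fix $s$ and a feasible $a$. Let $y^a\in Y(\mu_s)$ be the empirical distribution of the pairs $(s_n,a_n)$. For any $\omega$, nature can use the minimizers in $Pf^\omega$ on every arm, which gives $\mathbb E L(\mu_{s'})\le\langle y^a,Pf^\omega\rangle$. Taking the infimum over $\omega$,

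$$\langle y^a,R\rangle+\delta\min_p\mathbb E_pL(\mu_{s'})\le W(y^a)\le L(\mu_s).\tag{5}$$

Iterating the Bellman operator gives $V(s)\le L(\mu_s)$. ∎

Equations (4) describe a deterministic *fluid game* in which the controller selects $y\in Y(\mu)$ and nature selects the next distribution in $\mathcal U(y)$.

Two other upper bounds appear in [4]. One uses a deterministic price. The other freezes the transition probabilities and solves the resulting non-robust problem. We next show that neither is tight for many restless arms. The example has rewards in $[-3,3]$, which an affine change brings into $[0,1]$.

**Proposition 2.** *There is a seven-state instance with $m=N/2$ such that $V=0$ whenever $4$ divides $N$. Every frozen model of this instance has optimal reward at least $\delta-O(N^{-1/2})$, and every deterministic price sequence gives a bound of at least $\delta$.*

*Proof.* Write $\sigma=2a-1$. Half of the arms start in state $u=+1$ and half in $u=-1$. In period 0 an arm earns nothing and records the guess $g=u\sigma$. Nature then moves it to $(g,\xi)$, with any distribution of $\xi\in\{\pm1\}$. This is the relative entropy ball of radius $\ln2$ around the uniform distribution. In period 1 the arm earns $\xi(g+2\sigma)$, where $\sigma$ is its new action. It then enters an absorbing state with reward zero.

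Use bars for averages over the arms. The best reward in period 1 is $\overline{g\xi}+2(1-|\bar\xi|)$. By giving all arms the same $\xi$, nature can hold it to $-|\bar g|$. The controller can arrange $\bar g=0$, in which case $\overline{g\xi}\ge-(1-|\bar\xi|)$. Thus $V=0$.

Now freeze the model. Let $w_+$ and $w_-$ be the means of $\bar\xi$ when all guesses are $+1$ and $-1$, respectively. Pair arms with opposite initial states, and let each pair independently guess $+1$ with probability $t$ and $-1$ otherwise. This pulls one arm of each pair. Up to $O(N^{-1/2})$, the expected reward in period 1 is

$$tw_+-(1-t)w_-+2\big(1-|tw_++(1-t)w_-|\big).$$

If $w_+\ge0$, take $t=1$. If $w_-\le0$, take $t=0$. Otherwise choose $t$ so that the absolute value vanishes. In each case the expression is at least 1.

For a deterministic price sequence, freeze nature's minimizing choices. The robust Lagrangian bound equals the ordinary Lagrangian bound of that frozen model, so it is at least $\delta-O(N^{-1/2})$. It does not depend on $N$, so it is at least $\delta$. ∎

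In this example a single coin toss closes the gap. Let the price in period 1 be $4$ or $-4$ with equal probability, and let all other prices be zero. Each guess then has value $\delta\big(2-\tfrac12|g-2|-\tfrac12|g+2|\big)=0$.

## 4. Random-Price Index Policy

When the arms are distinct, their empirical distribution need not be close to its mean, and nature can exploit the difference. We control this effect by showing that a finite family of trees serves every instance.

Let $\Omega_0$ contain only the leaf. A tree in $\Omega_d$ has a price in $\delta^d\mathbb Z\cap[-B,B]$ and $J_d=\lceil\delta^{-2d}\rceil$ equally likely subtrees from $\Omega_{d-1}$, with repetitions allowed. Then

$$\ln|\Omega_d|\le\ln(3B\delta^{-d})+2\delta^{-2d}\ln|\Omega_{d-1}|,$$

and hence, for $D\ge1$,

$$1\le\ln|\Omega_D|\le\exp\big(\gamma D^2+O(D)\big).\tag{6}$$

Define $L_D$ and $W_D$ like $L$ and $W$, but with $\omega\in\Omega_D$. The first identity in (4) holds for this pair, with the same proof.

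**Proposition 3.** *Let $\varepsilon_D=6B^2D^{3/2}\delta^D$. In every instance, $L\le L_D\le L+\varepsilon_D$.*

*Proof.* Only the upper bound needs proof. Let $\|\cdot\|_\mu$ denote the $L^D(\mu)$ norm, and set

$$e_d=\sup_{\mu,\omega}\ \min_{\omega'\in\Omega_d}\big\|(f^{\omega'}-f^\omega)^+\big\|_\mu .$$

By (3), $e_0\le B$. It suffices to prove $e_D\le\varepsilon_D$. Fix $d\ge1$, $\mu$ and $\omega$. As in Proposition 1, we may assume that $\omega$ is not a leaf. Put $y(x,a)=\mu(x)/2$.

We first approximate each subtree. Let $p^j_{x,a}$ attain $Pf^{\omega_j}(x,a)$, and let $\nu_j=\sum_{x,a}y(x,a)p^j_{x,a}$. Choose $\omega_j'\in\Omega_{d-1}$ with $\|(f^{\omega'_j}-f^{\omega_j})^+\|_{\nu_j}\le e_{d-1}$. Since $p^j_{x,a}$ remains available to nature,

$$(Q^{\omega_j'}-Q^{\omega_j})(x,a)\le\delta\big\langle p^j_{x,a},(f^{\omega_j'}-f^{\omega_j})^+\big\rangle .$$

Jensen's inequality therefore gives $\|(Q^{\omega_j'}-Q^{\omega_j})^+\|_y\le\delta e_{d-1}$.

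We next sample the branches. Draw $j_1,\dots,j_J$ independently from $\rho$, with $J=J_d$, and let

$$Z=\frac1J\sum_{l}Q^{\omega_{j_l}}-\sum_j\rho_jQ^{\omega_j}.$$

By (3) and Hoeffding's lemma, $\mathbb Ee^{tZ(x,a)}\le e^{t^2w^2/2}$ with $w=B^2\delta^d$. Apply $(z^+)^D\le(D/(et))^De^{tz}$ with $t=\sqrt D/w$ to obtain $\mathbb E(Z(x,a)^+)^D\le(w\sqrt D)^D$. Averaging over $y$, some draw satisfies $\|Z^+\|_y\le B^2\delta^d\sqrt D$.

For this draw, let $\omega'\in\Omega_d$ have subtrees $\omega'_{j_l}$ and the price of $\omega$ rounded toward zero. Then

$$(f^{\omega'}-f^\omega)^+(x)\le\max_a\Big\{\delta^d+Z^+(x,a)+\frac1J\sum_l(Q^{\omega'_{j_l}}-Q^{\omega_{j_l}})^+(x,a)\Big\}.$$

For $h\ge0$ we have $\|\max_ah(\cdot,a)\|_\mu\le2^{1/D}\|h\|_y$. Thus

$$e_d\le2^{1/D}\big(\delta e_{d-1}+\delta^d(1+B^2\sqrt D)\big).$$

Iterating gives $e_D\le2\delta^D\big(B+D(1+B^2\sqrt D)\big)\le\varepsilon_D$. ∎

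We can now define the *random-price index* (RPI) policy $\pi_D$. The single-arm functions $Q^\omega$, $\omega\in\Omega_D$, are computed once. In state $s$ the controller solves the linear program

$$\max_{y\in Y(\mu_s)}\ \min_{\omega\in\Omega_D}\langle y,Q^\omega\rangle .\tag{7}$$

Let $y$ be an optimal solution and $\rho\in\Delta(\Omega_D)$ an optimal dual solution. The current index of state $x$ is

$$\sum_\omega\rho_\omega\big(Q^\omega(x,1)-Q^\omega(x,0)\big).$$

Since $y$ maximizes $\langle y,\sum_\omega\rho_\omega Q^\omega\rangle$, there is a threshold such that $y(1\mid s_n)=1$ for indices above it and $y(1\mid s_n)=0$ for indices below it.

The controller draws tentative actions $\hat a_n$ independently from $y(\cdot\mid s_n)$. It then switches $|\sum_n\hat a_n-m|$ of them to obtain exactly $m$ pulls. Because $\sum_ny(1\mid s_n)=m$, the switches can be made among arms with $0<y(1\mid s_n)<1$. The RPI policy thus pulls $m$ arms with the highest current indices, and it uses $y$ to break ties.

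**Theorem 1.** *In every instance and every state,*

$$L(\mu_s)-B\zeta_D\le V^{\pi_D}(s)\le V(s)\le L(\mu_s),\qquad \zeta_D=\varepsilon_D+2H\sqrt{\frac{\min\{|X|,\ln|\Omega_D|\}}N}.$$

*In particular:*

*(a) For all sufficiently large $D$, $B\zeta_D\le3BH\sqrt{|X|/N}$.*

*(b) For a choice of $D$ that depends only on $\delta$ and $N$,*

$$B\zeta_D=O\Big((\ln N)^{3/4}\exp\big(-\sqrt{\gamma\ln N}\big)\Big).$$

*Proof.* Put $\Delta=H\sqrt{\min\{|X|,\ln|\Omega_D|\}/(2N)}$.

*Claim 1: Let $F$ be $L_D$ or $W_D$. If $\hat\nu$ is the empirical distribution of $N$ independent points and $\nu=\mathbb E\hat\nu$, then $\mathbb EF(\hat\nu)\ge F(\nu)-\Delta$.*

We have $F(\nu)-F(\hat\nu)\le\max_h\langle\nu-\hat\nu,h\rangle$, where $h$ ranges over $|\Omega_D|$ functions of span at most $H$. Each term is centered and sub-Gaussian with variance proxy $H^2/(4N)$. The expected maximum is therefore at most $H\sqrt{\ln|\Omega_D|/(2N)}$.

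Also, each coordinate satisfies $\operatorname{Var}\hat\nu(z)\le\nu(z)/N$, and there are at most $2|X|$ coordinates. Hence the expected maximum is at most $\frac H2\mathbb E\|\hat\nu-\nu\|_1\le H\sqrt{|X|/(2N)}$.

*Claim 2: Under $\pi_D$, whatever nature does after seeing $a$,*

$$\mathbb E\big[\langle y^a,R\rangle+\delta L(\mu_{s'})\big]\ge L(\mu_s)-\zeta_D.\tag{8}$$

The solution of (7) satisfies $W_D(y)\ge L(\mu_s)$, by (4) and $W_D\ge W$. The empirical distribution of the pairs $(s_n,\hat a_n)$ has mean $y$. The expected number of switches is at most $\sqrt N/2$, and each changes $W_D$ by at most $H/N$. By Claim 1,

$$\mathbb EW_D(y^a)\ge L(\mu_s)-\Delta-\frac{H}{2\sqrt N}.$$

Now condition on $a$ and on nature's choice. The next states are independent, and $\nu=\mathbb E\mu_{s'}$ lies in $\mathcal U(y^a)$ by convexity. Proposition 3 and Claim 1 give

$$\langle y^a,R\rangle+\delta\,\mathbb EL(\mu_{s'})\ge\langle y^a,R\rangle+\delta L_D(\nu)-\Delta-\varepsilon_D\ge W_D(y^a)-\Delta-\varepsilon_D .$$

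Since $\sqrt2+\frac12<2$, the errors add up to at most $\zeta_D$. This proves (8).

Iterating (8) gives $V^{\pi_D}(s)\ge L(\mu_s)-B\zeta_D$, and Proposition 1 gives the upper bound. For (a), take $D$ with $\varepsilon_D\le N^{-1/2}$. For (b), take $D=\lfloor\sqrt{(\ln N)/\gamma}\rfloor-c$ for large $N$. By (6), a sufficiently large constant $c$ ensures $\ln|\Omega_D|\le N\delta^{2D}$. Then $\zeta_D=O(D^{3/2}\delta^D)$, as required. ∎

If every arm is replicated $k$ times and $m$ is multiplied by $k$, then $L(\mu_s)$ does not change. By part (a), $V$ converges to $L(\mu_s)$ as $k\to\infty$. Hence $L$ is the *smallest* valid upper bound that is invariant under replication.

## 5. Optimality of the Rate and the Running Time

The rate in Theorem 1(b) is slower than every power of $N$. In this section we show that it is exact. We construct arms that carry an address and a bit, and a game in which the controller profits from disagreement between arms with the same address.

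### 5.1 A Consistency Test

For finitely valued random variables $Z$ and $I$, let $G(Z\mid I)$ be the probability that two conditionally independent copies of $Z$, given $I$, differ. That is,

$$G(Z\mid I)=1-\mathbb E\sum_z\Pr(Z=z\mid I)^2 .$$

We write $G(Z)$ when $I$ is constant. We use four properties:

- **(G1)** If $Z$ is a function of $(\tilde Z,I)$ and $\tilde I$ is a function of $I$, then $G(Z\mid I)\le G(\tilde Z\mid\tilde I)$.
- **(G2)** $|G(Z\mid I)-G(\tilde Z\mid I)|\le2\Pr(Z\ne\tilde Z)$.
- **(G3)** $G((Z_1,Z_2))\le G(Z_1)+G(Z_2)$.
- **(G4)** If $h(I)$ is a most likely value of $Z$ given $I$, then $\Pr(Z\ne h(I))\le G(Z\mid I)$.

For (G1), we have $G(Z\mid I)\le G(\tilde Z\mid I)\le G(\tilde Z\mid\tilde I)$, the last step by convexity of the square. Properties (G2) and (G3) are union bounds, and (G4) follows from $\sum_zp_z^2\le\max_zp_z$.

**Proposition 4.** *For each large integer $b$ there are numbers $M$ and $\theta$ with*

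$$\ln M=(1+o(1))\gamma b^4,\qquad\ln(1/\theta)=(1+o(1))\gamma b^2,$$

*for which the following holds. Let $\alpha=1/2$. Suppose that in period 0, regardless of its action, each arm earns $1/2$ and acquires an address $i\in\{1,\dots,M\}$ and a bit $v_0$ through a possibly ambiguous transition. The arms can be continued from period 1 so that:*

*(a) If, in the $N$-arm problem, nature can ensure that arms with equal addresses have equal bits, then $V\le B/2$.*

*(b) If, in the fluid game, period 0 always results in $G(v_0\mid i)\ge g_0$, then $L\ge B/2+\theta(g_0-1/b)$.*

*(c) At most $\exp\exp(O(b^2))$ states are reachable from each state of period 1.*

*Proof.* The state of an arm records its entire history until it reaches an absorbing state with reward $1/2$. We specify *payoffs* in present value: a total payoff $u$ in period $t$ means a reward of $1/2+\delta^{-t}u$. The discounted reward is then $B/2$ plus the sum of the payoffs.

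In the fluid game, all recorded quantities are random variables describing one representative arm. By backward induction in (4), $L-B/2$ is at least any expected total payoff that the controller can guarantee in that game. We again write $\sigma=2a-1$, so the constraint is $\mathbb E\sigma=0$. The construction has three components.

**Bit test.** A bit test with stake $u$ on a recorded bit, coded as $\xi\in\{\pm1\}$, lasts one period and pays $u\sigma\xi$. By matching $\sigma$ to $\xi$ as often as possible, the fluid controller earns $u(1-|\mathbb E\xi|)\ge uG(\xi)$.

**Hash step.** A hash step with weight $w$ acts on a recorded polynomial $\Phi$ of degree less than $k$ over a finite field $\mathbb F_q$. The arm enters the period with a fresh, uniformly random $\chi\in\{\pm1\}^{\mathbb F_q}$, whose average entry is $\bar\chi$. After the controller acts, nature selects a *seed* $r\in\mathbb F_q$ for the arm. In the next period the arm receives

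$$2w\sqrt k\;\sigma\,(\chi(r)-\bar\chi),$$

where $\sigma$ is the action taken in the hash step.

*Claim 1: For any previously recorded $I$, the fluid controller can guarantee*

$$\mathbb E[\text{payoff}]+w\,G(\Phi(r)\mid I)+6w\sqrt k\,G(r)\ge w(1-k/q)\,G(\Phi\mid I).\tag{9}$$

For $z\in\mathbb F_q$ put $g(z)=G(\Phi\mid I)-G(\Phi(z)\mid I)$. This is the probability that the two copies of $\Phi$ are distinct but agree at $z$. Thus $0\le g\le1$ and $\sum_zg(z)\le kG(\Phi\mid I)$, which gives $\|g\|_2\le\sqrt k$.

Khintchine's inequality gives $\mathbb E|\sum_zu_z\chi(z)|\ge\|u\|_2/2$ for every real vector $u$. Hence the linear functional

$$\sum_zu_z\chi(z)\ \longmapsto\ \frac{\langle u,g\rangle}{2\sqrt k}$$

has norm at most 1 on a subspace of $L^1$. By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le1$ and $\mathbb E[\psi(\chi)\chi(z)]=g(z)/(2\sqrt k)$ for all $z$. Replacing $\psi$ by its odd part preserves these properties and gives $\mathbb E\psi(\chi)=0$. It is therefore feasible to pull with probability $(1+\psi(\chi))/2$.

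Consider any response of nature. Let $z^*$ be a most likely seed, so that $e=\Pr(r\ne z^*)\le G(r)$ by (G4). Comparing $r$ with the constant $z^*$ and using (G2),

$$\mathbb E[\text{payoff}]\ge w\Big(g(z^*)-\frac1q\sum_zg(z)\Big)-4w\sqrt k\,e,$$

$$G(\Phi(r)\mid I)\ge G(\Phi\mid I)-g(z^*)-2e .$$

Adding $w$ times the second inequality to the first proves (9).

**Audit.** Let $\ell$ be a power of 4. An audit with weight $w$ acts on a recorded string $Z$, padded to $\ell$ bits. Regard the bits as the coefficients of a polynomial $\Phi$ over $\mathbb F_{2\ell}$. Run a hash step on $\Phi$ with weight $2w$ and $k=\ell$. Then run a bit test with stake $12w\sqrt\ell$ on each bit of $r$ and $\Phi(r)$.

An audit lasts $\tau=1+2\log_2(2\ell)$ periods, and each of its payoffs has magnitude at most $12w\sqrt\ell$. By (9) with $I$ constant, and by (G3), the fluid controller can guarantee an expected total payoff of at least $wG(Z)$.

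**Construction.** There are $T=b^2$ rounds, divided into $b$ blocks of $b$ rounds. For block $j$ set

$$k_j=\big\lceil\delta^{-b(b-j)}\big\rceil^2,$$

and write $K_t=k_j$ for each round $t$ in that block. Identify the addresses with the strings $(i_1,\dots,i_T)$ that satisfy $1\le i_t\le K_t$. Their number $M$ has $\ln M=\gamma b^3(b-1)+O(b^2)$.

Let $q$ be the least power of 2 with $q\ge b^3k_1$. Identify $1,\dots,k_1$ with distinct elements of $\mathbb F_q$, and regard $v_0\in\{0,1\}$ as a field element. Let $\ell$ be the least power of 4 with $\ell\ge(b+1)\log_2q$. Then $\ell=O(b^3)$ and $\tau=O(\ln b)$. Set

$$\theta=\frac{\delta^{b^2+b\tau+1}}{700\,b\sqrt\ell}.$$

Period 1 has no payoff. In the transition leading into round $t$, nature gives the arm a polynomial $\Phi_t$ over $\mathbb F_q$ of degree less than $K_t$, subject to

$$\Phi_t(i_t)=v_{t-1}.$$

Round $t$ is a hash step on $\Phi_t$ with weight $\theta$ and $k=K_t$. Its seed $r_t$ defines $v_t=\Phi_t(r_t)$. Block $j$ ends with an audit, with weight $7b\theta\sqrt{k_j}$, of the string $Z_j$ formed by its $b$ seeds. The last string $Z_b$ also includes $v_T$. After the last audit the arm is absorbed.

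Within a transition, nature first makes its choices, and any fresh $\chi$ is then drawn independently. Each ambiguity set is thus the convex hull of finitely many distributions, and it depends only on the arm's own state and action. Since $q=\exp(O(b^2))$, a history has $\exp(O(b^2))$ bits beyond those of period 0. This proves (c).

*Claim 2: All rewards lie in $[0,1]$.*

Block $j$, including its audit, ends in period $1+j(b+\tau)$. Each of its periods carries at most two payoffs, each of magnitude at most $84b\theta\sqrt{k_j\ell}$. Since $\sqrt{k_j}\le2\delta^{-b(b-j)}$, their sum has magnitude at most

$$\tfrac{336}{700}\,\delta^{bj+b\tau+1}\le\tfrac12\,\delta^{1+j(b+\tau)}.$$

*Claim 3: Part (a) holds.*

Let $I_t=(i_{t+1},\dots,i_T)$, so that $I_0=i$ and $I_T$ is constant. By assumption there is a function $h_0$ on the addresses such that $v_0=h_0(I_0)$ for every arm.

Suppose that $v_{t-1}=h_{t-1}(I_{t-1})$ for every arm. Nature takes $\Phi_t$ to be the polynomial that interpolates $h_{t-1}(\cdot,I_t)$ at the points $1,\dots,K_t$. In every hash step, including those in audits, it draws one uniform seed after the controller has acted and gives that seed to all arms. Then $v_t=h_t(I_t)$ for a common function $h_t$.

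Under this strategy every hash payoff has conditional mean zero. Every audited string is the same for all arms, and hence so is every tested bit. Since exactly half of the arms are pulled, the payoffs of each bit test sum to zero. The minimum in (1) is no larger than the result of a randomized choice by nature, so $V\le B/2$.

*Claim 4: Part (b) holds.*

Put $G_t=G(v_t\mid I_t)$. Since $v_{t-1}=\Phi_t(i_t)$, property (G1) gives $G(\Phi_t\mid I_t)\ge G_{t-1}$. Apply (9) with $I=I_t$ and $K_t/q\le b^{-3}$. In round $t$ the controller earns at least

$$\theta(G_{t-1}-G_t-b^{-3})-6\theta\sqrt{K_t}\,G(r_t).$$

The rounds together therefore yield at least

$$\theta(G_0-1/b)-\theta G_T-6\theta\sum_t\sqrt{K_t}\,G(r_t).$$

The audits yield at least $\sum_j7b\theta\sqrt{k_j}\,G(Z_j)$. By (G1), $G(Z_j)\ge G(r_t)$ for every round $t$ of block $j$, and $G(Z_b)\ge G_T$. The audits thus cover the last two terms, and the total payoff is at least $\theta(g_0-1/b)$. ∎

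### 5.2 The Worst-Case Duality Gap

Let $\Gamma(N)$ be the supremum of $L(\mu_s)-V(s)$ over all instances and initial states with discount factor $\delta$ and at least $N$ arms.

**Theorem 2.** *For every $\delta\in(0,1)$, as $N\to\infty$,*

$$\Gamma(N)=\exp\Big(-(1+o(1))\sqrt{\ln(1/\delta)\,\ln N}\Big).$$

*Proof.* The upper bound is Theorem 1(b). For the lower bound, take the least $b$ in Proposition 4 with $M\ge N+1$. Then $\ln N=(1+o(1))\gamma b^4$.

Use $N$ or $N+1$ arms, whichever number is even. Give them distinct fixed addresses, and let each draw $v_0$ by a fair coin. The hypothesis of Proposition 4(a) holds because no two arms share an address. In the fluid game, however, $G(v_0\mid i)=1/2$. Hence $L-V\ge\theta(1/2-1/b)$, and $\ln(1/\theta)=(1+o(1))\sqrt{\gamma\ln N}$. ∎

By the remark after Theorem 1, the same lower bound applies to every relaxation that is invariant under replication.

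### 5.3 Computational Complexity

Fix a rational $\delta$. Suppose that the rewards are rational and that the ambiguity sets are polytopes given by their rational vertices. Define

$$F_c(\varepsilon)=\exp\exp\big(c\ln^2(1/\varepsilon)/\gamma\big).$$

We use the Exponential Time Hypothesis (ETH) in the following equivalent form (Impagliazzo et al. [9]): satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.

We also use the quasi-linear PCP theorem of Dinur [7]. It provides a constant $\eta>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $n(\ln n)^{O(1)}$ clauses. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\eta$ of the output clauses.

**Theorem 3.** *There is a threshold $N_0(\varepsilon)=\exp\big((1+o(1))\ln^2(1/\varepsilon)/\gamma\big)$ such that, as $\varepsilon\to0$:*

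*(a) $L(\mu_s)$ can be computed within $\varepsilon$ in time $F_{1+o(1)}(\varepsilon)$ times a polynomial in the input size. If $N\ge N_0(\varepsilon)$, the same time suffices to compute $V(s)$ within $\varepsilon$, and to compute each decision of an $\varepsilon$-optimal RPI policy.*

*(b) Under ETH, for no $c<1$ can $L(\mu_s)$ or $V(s)$ be computed within $\varepsilon$ in time $F_c(\varepsilon)$ times a polynomial in the input size, even when $N\ge N_0(\varepsilon)$.*

*Proof.* For (a), take the least $D\ge1$ with $(B+1)\varepsilon_D+2B^2\delta^D\le\varepsilon$. Then $D=(1+o(1))\ln(1/\varepsilon)/\gamma$, and (6) gives $|\Omega_D|\le F_{1+o(1)}(\varepsilon)$. Evaluating (2) on all these trees and solving (7) take time polynomial in $|\Omega_D|$ and the input size. Let $N_0$ be $\delta^{-2D}$ times the upper bound in (6). Proposition 3 and Theorem 1 then give the stated accuracies.

For (b), apply Dinur's map to a formula with $n$ clauses. Take the least $b$ for which $M$ is at least both $n$ and the number of variables in the output. Then $\gamma b^4=(1+o(1))\ln n$.

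Assign the same even number of arms to each output clause. In period 0, nature chooses for each arm a satisfying assignment of its clause. A uniformly random variable of the clause then becomes the address $i$, and its assigned value becomes $v_0$. Continue the arms as in Proposition 4.

If the formula is satisfiable, nature can use one global assignment. Then $V\le B/2$ for every such number of arms, and Theorem 1(a) gives $L\le B/2$.

If it is unsatisfiable, any assignment $h$ violates at least a fraction $\eta$ of the clauses. On each violated clause it differs from nature's assignment in at least one of at most three variables. Hence $\Pr(v_0\ne h(i))\ge\eta/3$, and (G4) gives $G(v_0\mid i)\ge\eta/3$. For large $n$, Proposition 4(b) gives $L\ge B/2+\theta\eta/4$.

Set $\varepsilon=\theta\eta/20$. Use enough arms that $N\ge N_0(\varepsilon)$ and $3B^2\sqrt{|X|/N}\le\varepsilon$. In the unsatisfiable case both $L$ and $V$ are then at least $B/2+4\varepsilon$. An approximation of either within $\varepsilon$ therefore decides satisfiability.

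All data are rational, because $k_j$ and $\ell$ are perfect squares. By Proposition 4(c) and $b^2=O(\sqrt{\ln n})$, the instance can be written down in time $\exp(n^{o(1)})$. Finally, $F_c(\varepsilon)=\exp(n^{c+o(1)})$. An algorithm with $c<1$ would contradict ETH. ∎

## 6. Average Rewards and Linking Constraints

For a policy $\pi$ and an initial state, let $g^\pi$ be the infimum, over nature's strategies, of the lower limit of the expected average reward per arm and period. Let $g^*$ be the supremum of $g^\pi$ over all policies.

**Proposition 5.** *If $\kappa<1$ and $N\ge2$, some RPI policy satisfies*

$$g^*-g^\pi\le\frac4{1-\kappa}\sqrt{\frac{|X|}N}.$$

*For fixed $\kappa<1$, RPI policies also achieve $g^*-g^\pi\to0$ as $N\to\infty$, uniformly over all instances.*

*Proof.* Construct $\pi=\pi_D$ with any discount factor $\delta$. Summing (8) over time gives $g^\pi\ge(1-\delta)\min L-\zeta_D$. Summing (5), with nature using a minimizer, gives $g^*\le(1-\delta)\max L$. Since $\max L-\min L\le H\le1/(1-\kappa)$,

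$$g^*-g^\pi\le\zeta_D+\frac{1-\delta}{1-\kappa}.$$

For the first assertion, take $\delta=1-N^{-1/2}$ and apply Theorem 1(a). For the second, apply Theorem 1(b) and let $\delta\to1$ sufficiently slowly. ∎

Now return to discounted rewards, and let each arm have a finite action set $A$. An action consumes $c(x,a)\in[0,1]^K$, and there is an action 0 with $c(x,0)=0$. The constraints are $\sum_nc_k(s_n,a_n)\le N\beta_k$ for $k=1,\dots,K$, where $\beta_k\in[\beta_0,1]$ and $\beta_0>0$.

In (2), replace $\lambda(\alpha-a)$ by $\langle\lambda,\beta-c(x,a)\rangle$ with $\lambda\in[0,B/\beta_0]^K$. In $Y(\mu)$, replace the constraint on pulls by $\langle y,c_k\rangle\le\beta_k$ for all $k$.

**Proposition 6.** *In this model $V(s)\le L(\mu_s)$. A policy based on (7) comes within*

$$O\Big(\min\Big\{\sqrt{|X|/N},\ (\ln N)^{3/4}e^{-\sqrt{\gamma\ln N}}\Big\}\Big)$$

*of $L(\mu_s)$, where the constant depends only on $\delta$, $|A|$, $K$ and $\beta_0$.*

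*Proof.* We check the steps that use the form of the constraint.

Let $C_\omega\le KB^2/\beta_0$ be the expected discounted sum of $\langle\lambda,\beta\rangle$ along the tree. Induction gives $C_\omega\le f^\omega\le C_\omega+B$, where action 0 provides the lower bound. Thus (3) holds with $H=B$ and a larger uniform bound.

In the proof of Proposition 1, the dual objective is at least $\langle\lambda,\beta\rangle+\min Q$, and at $\lambda=0$ it is at most $\max Q$. An optimal multiplier therefore has $\langle\lambda,\beta\rangle\le B$ and lies in the permitted box. So (4) and (5) hold.

In Proposition 3, take $y(x,a)=\mu(x)/|A|$, replace $2^{1/D}$ by $|A|^{1/D}$, and round each coordinate of the price. This changes only the constants in (6) and in $\varepsilon_D$. Claim 1 of Theorem 1 holds with $|A||X|$ coordinates.

It remains to make the tentative actions feasible. While resource $k$ is over budget, some arm consumes more than $\beta_0$ of it. Reset that arm to action 0, which increases no consumption. The expected initial excess of each resource is at most $\sqrt N/2$. The expected number of resets is therefore at most $K(1+\sqrt N/(2\beta_0))$. Each reset changes $W_D$ by at most $B/N$, so the proof of Theorem 1 applies. ∎

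## 7. Conclusion

The dependence that nature creates between arms does not average out in large systems, and deterministic multipliers cannot capture it. A random price that nature learns one step early captures all of it in the limit. The resulting relaxation decomposes by arm and gives an asymptotically optimal index policy. We have determined its worst-case gap and, under ETH, the cost of approximating it.

Several questions remain. Our lower bounds use very large state spaces, and faster rates may hold for distinct arms with few states. The running time is polynomial for fixed accuracy but impractical when high accuracy is needed, so it would be useful to identify applications in which a few branches suffice, as they do in Proposition 2. Finally, our additive bounds give no guarantee for the single-pull problem of [4], and relative guarantees for $m\ll N$ would require further arguments.

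## References

[1] D. Adelman and A.J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727, 2008.

[2] D.B. Brown and J.E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66(7):3029–3050, 2020.

[3] D.B. Brown and J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. *Operations Research*, 70(5), 2022.

[4] F. Caro and A. Das Gupta. Robust control of the multi-armed bandit problem. *Annals of Operations Research*, 317(2), 2022. DOI 10.1007/s10479-015-1965-7.

[5] S.N. Cohen and T. Treetanthiploet. Gittins' theorem under uncertainty. *Electronic Journal of Probability*, 27(17):1–48, 2022.

[6] N. Dimitrov, S. Dimitrov, and S. Chukova. Robust decomposable Markov decision processes motivated by allocating school budgets. *European Journal of Operational Research*, 239:199–213, 2014.

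[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[8] Y. Guan, M. Afshari, and P. Tsiotras. Zero-sum games between mean-field teams: reachability-based analysis under mean-field sharing. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2024.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[10] G.N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[11] M. Kearns, Y. Mansour, and A.Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[12] J.A. Killian, L. Xu, A. Biswas, and M. Tambe. Restless and uncertain: robust policies for restless bandits via deep multi-agent reinforcement learning. arXiv:2107.01689, 2021.

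[13] M.J. Kim and A.E.B. Lim. Robust multiarmed bandit problems. *Management Science*, 62(1):264–285, 2016.

[14] M. Laurière, A. Neufeld, and K. Park. Robust mean-field control under common noise uncertainty. arXiv:2511.04515, 2025.

[15] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.

[16] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[17] R.R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3):637–648, 1990.

[18] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[19] X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
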